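# Which Bayesian Games with Binary Actions Can Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when equilibrium can be learned if nothing is known about the distribution of types. It considers classes of binary-action payoffs that are closed under subsidies to a player's own action. A rule that drives the gains from deviation to zero under every prior exists if and only if the class consists of weighted potential games with common weights. In that case players need see only their own types and payoffs. In every other class, each rule fails in some game that has an equilibrium, even if all past types and payoffs are public. If there are two players and equilibrium is assumed unique, the learnable classes are exactly the potential classes, the supermodular classes and those in which one player's incentives do not depend on the other's action. The counterexamples use a continuum of types with no joint density.

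**Keywords:** Bayesian games, learning, potential games, supermodular games, universal consistency

**JEL Nos:** C72, D83

## 1. Introduction

A common defence of Bayesian equilibrium is that players need not be told the prior, since they can learn from experience. For a single decision maker this defence is sound. Stone (1977) showed that there are rules which approach optimal behaviour whatever the joint distribution of signals and outcomes. This paper determines the classes of binary-action games for which the same is true of equilibrium.

The starting point is Beggs (2005). He shows that players who adjust thresholds in the light of their own signals and payoffs can learn equilibrium in potential games, and in supermodular games that have two players or a unique equilibrium. Beggs (2015) treats the same two classes with more actions. These results assume a well-behaved distribution of one-dimensional types and equilibria of threshold form. They leave open whether the two classes are merely convenient, and what can be learned when information is less regular.

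The answer given here is that these classes mark the limits of what any rule can guarantee. Fix a class of payoffs which is closed under subsidies to each player's own action, and let the joint distribution of types and bounded payoffs be arbitrary and unknown. Say that play approaches equilibrium if the gains from deviating tend to zero.

The first result is that some rule approaches equilibrium in every game of the class if and only if the class has a weighted potential, with weights that do not vary with the state. This holds for any number of players.

The second result concerns two-player games known to have a unique equilibrium. The learnable classes are then the potential classes, the supermodular classes and the degenerate classes in which one player's incentives are independent of the other's action. There are no others.

The positive results use a rule under which each player sees only his own types and realised payoffs. The negative results allow all past data to be public and the players to coordinate freely, and they involve only games which have an equilibrium. In fact even an outside statistician cannot consistently estimate how often the players would match their actions in equilibrium.

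The contrast with finite games is sharp. There, stochastic fictitious play is well behaved in potential, zero-sum and supermodular games alike (Hofbauer and Sandholm (2002), Benaïm and Faure (2012)). The impossibility theorem of Hart and Mas-Colell (2003) rests on players' ignorance of each other's payoffs, and it can be circumvented by random search (Foster and Young (2006), Germano and Lugosi (2007)). That of Foster and Young (2001) rests on exact optimisation. Neither restriction is imposed here. Nor does the difficulty come from non-existence of equilibrium, on which see Hellman and Levy (2017).

Other work on unknown priors asks different questions. Dekel et al. (2004) study steady states, Liang (2019) studies players who draw different inferences from common data, and Tao and Xu (2026) study learning of a parametric type distribution. Hogeboom-Burr and Yüksel (2021) show that values may be discontinuous in the information structure. Their discontinuities under weak and setwise convergence already arise with one player, so they do not rule out learning.

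The closest relative of the characterisation is perhaps the link between potentials and robustness to incomplete information (Kajii and Morris (1997), Ui (2001), Oyama and Takahashi (2020)). That literature perturbs a fixed complete-information game and assumes that players know the perturbed prior.

Section 2 presents examples and Section 3 the model. Section 4 describes the rule used for the positive results. The theorems are stated in Section 5 and extended in Section 6. Section 7 closes with open questions. Proofs are in the Appendix.

## 2. Two Examples

**Example 1** *(A Public Goods Game)*

Each of two players decides whether to contribute to a project. Contributing costs player $i$ an amount $c_i$, which may have either sign. If both contribute, he receives a benefit $g_i>0$. Costs and benefits are random, and each player sees some signal before acting.

If $(g_1,g_2)=(1,1)$, as in Beggs (2005), the game has a potential. Theorem 1 shows that play can be made to approach equilibrium whatever the signals may be.

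Suppose instead that $(g_1,g_2)$ is sometimes $(1,2)$ and sometimes $(2,1)$. The game is still supermodular and always has an equilibrium. It even has a weighted potential in each state, but the weights differ between states. Theorem 1 shows that every learning rule now fails for some distribution of signals and payoffs. Theorem 2 shows that learning is again possible if equilibrium is unique.

**Example 2** *(Matching Pennies)*

Suppose that player 1 in matching pennies privately observes a small random subsidy, whose binary digits are fair coin tosses. In equilibrium the first digit determines his action, as in Harsanyi (1973).

Now suppose that player 2 has a signal which reveals that digit through a complicated code. Player 2 adjusts his mixture to offset the part of the subsidy that he knows, and the second digit determines player 1's action. If that too is revealed, the third takes over, and so on.

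Late digits hardly affect payoffs, so a single decision maker could ignore them. In the game, however, the first secret digit governs behaviour however late it comes. No finite sample can establish that a digit is secret, since the code may simply be too complicated to have been detected. The proof of impossibility finds a mechanism of this kind in every class without a potential.

## 3. The Model

**Assumption 1** *There are $m\ge2$ players, and player $i$ chooses $a_i\in\{-1,1\}$.*

A *table* $y$ lists a payoff $y_i(a)$ for each player and action profile. Write

$$\Delta_i(a_{-i})=\tfrac12\,[\,y_i(1,a_{-i})-y_i(-1,a_{-i})\,].$$

Thus $y_i(a)$ equals $a_i\Delta_i(a_{-i})$ plus a term independent of $a_i$.

Player $i$ observes a type $t_i\in[0,1]$. Since only measurability is used, any uncountable standard Borel space would do in place of $[0,1]$. A *state* is a pair $(t,y)$.

**Assumption 2** *A game is a Borel probability distribution $P$ over states under which all payoffs are bounded in absolute value by some constant $M$.*

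Neither $P$ nor $M$ is known to the players.

A strategy is a measurable map $x_i:[0,1]\to[-1,1]$ which gives the mean action of each type. It is pure if its values are $\pm1$. Let $U_i(x)$ be player $i$'s expected payoff. The *regret* of a profile is

$$R(x)=\sum_i\Big[\sup_{x_i'}U_i(x_i',x_{-i})-U_i(x)\Big].$$

An equilibrium is a profile with $R(x)=0$. Uniqueness is understood up to null sets. With $\|x\|=\sum_iE|x_i(t_i)|$,

$$|U_i(x)-U_i(x')|\le M\|x-x'\|,\qquad |R(x)-R(x')|\le 2mM\|x-x'\|.\tag{1}$$

A *class* is a non-empty Borel set $\mathcal Y$ of tables. A game belongs to the class if $y\in\mathcal Y$ almost surely.

**Assumption 3** *If $y\in\mathcal Y$ and $c\in\mathbb R^m$, then the table with payoffs $y_i(a)+c_ia_i$ is in $\mathcal Y$.*

A class therefore restricts how players interact. It does not restrict the costs of their actions or their information. Three kinds of class will be important.

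* $\mathcal Y$ is a *potential class* if there are weights $w_1,\dots,w_m>0$ such that every $y\in\mathcal Y$ admits a function $V_y$ with
$$w_i[\,y_i(a)-y_i(a_i',a_{-i})\,]=V_y(a)-V_y(a_i',a_{-i})\quad\text{for all } i,\ a,\ a_i'.\tag{2}$$
* $\mathcal Y$ is *supermodular* if every $\Delta_i$ is weakly increasing in $a_{-i}$ in every table, possibly after reversing the labels of some players' actions. The same reversal must serve for all tables.
* When $m=2$, $\mathcal Y$ is *one-way* if there is a player whose $\Delta_i$ is independent of the other's action in every table.

**Assumption 4** *The game is played at stages $n=1,2,\dots$, and the states $(t(n),y(n))$ are independent draws from $P$.*

A learning rule selects a profile $x(n)$ measurably from the history before stage $n$. Players then randomise independently, with mean actions $x_i(n)(t_i(n))$. The rule may depend on $\mathcal Y$ but not on $P$.

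Under a *payoff-based* rule, $x_i(n)$ depends only on $n$, private randomisation and player $i$'s own past types, actions and realised payoffs. Under a *fully informed* rule, $x(n)$ may depend on all past states and actions and on a common random seed. Payoff-based rules are a special case of fully informed ones.

## 4. The Learning Rule

The rule is a form of log-linear learning (Blume (1993); for a payoff-based version see Marden and Shamma (2012)), applied to ever finer strategies. It requires a common clock and makes no claim to speed. Each player has a fixed weight $w_i>0$.

Time is divided into epochs $d=1,2,\dots$. Let $\Sigma_{i,d}$ be the finite set of pure strategies which are constant on each of the $2^d$ dyadic intervals of $[0,1]$, and let $\Sigma_d=\prod_i\Sigma_{i,d}$.

During epoch $d$, player $i$ holds an *incumbent* strategy $b_i$ and a *trial* strategy $\sigma_i$, both in $\Sigma_{i,d}$. The first incumbents are arbitrary. The trial strategy starts the epoch equal to the incumbent and replaces it at the end.

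The epoch consists of $k_d$ sweeps. In each sweep players $1,\dots,m$ revise in turn. When player $i$ revises, he forms an estimate $\hat U_i(\sigma_i')$ of $U_i(\sigma_i',\sigma_{-i})$ for every $\sigma_i'\in\Sigma_{i,d}$. He then draws his new trial strategy with probabilities proportional to

$$\exp\big(\mu_d\,w_i\,\hat U_i(\sigma_i')\big).$$

The estimates come from occasional experiments. For each $\sigma_i'$ and each set $J$ of players there is a block of $\ell_d$ stages, in a fixed order. In this block each member of $J$ independently follows his trial strategy with probability $1/d$ and his incumbent otherwise. Player $i$ uses $\sigma_i'$ as his trial strategy. Players outside $J$ follow their incumbents.

Call the resulting profile $x^J$. Payoffs are affine in each player's strategy, so

$$U_i(\sigma_i',\sigma_{-i})=\sum_J d^{|J|}(1-d)^{m-|J|}\,U_i(x^J).\tag{3}$$

Player $i$ obtains $\hat U_i(\sigma_i')$ by replacing each $U_i(x^J)$ with his average payoff in the corresponding block. The rule is therefore payoff-based.

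The parameters $\mu_d$, $k_d\ge d$ and $\ell_d$ are chosen in that order, large enough that each of

$$md\,|\Sigma_d|\,e^{-\mu_d/d},\qquad \big(1-e^{-2md\mu_d}\big)^{k_d},\qquad \frac{mk_d\,\mu_d\,d\,|\Sigma_d|\,(2d)^m}{\sqrt{\ell_d}}\tag{4}$$

is at most $2^{-d}$. They do not depend on the game.

## 5. Results

Assumptions 1–4 are maintained throughout this section. Section 5.1 states the characterisations, and Sections 5.2 and 5.3 the two results from which they follow.

### 5.1 The Learnable Classes

Say that a rule *learns strongly* in a game if $R(x(n))\to0$ almost surely. Say that it *learns weakly* if $n^{-1}\sum_{k\le n}E\,R(x(k))\to0$.

**Theorem 1** *The following are equivalent.*

*(a) $\mathcal Y$ is a potential class.*

*(b) Some payoff-based rule learns strongly in every game of the class.*

*(c) Some fully informed rule learns weakly in every game of the class that has an equilibrium.*

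Thus the set of learnable classes is not enlarged by giving players more data or by asking only for convergence on average.

The condition is demanding even when only costs are uncertain, so that $\mathcal Y$ is generated by subsidies to a single table. If $m\ge3$, the ratio between the effects of players 1 and 2 on each other's incentives must not vary with the action of player 3. This fails for almost every table.

**Theorem 2** *Let $m=2$. The following are equivalent.*

*(a) $\mathcal Y$ is a potential, supermodular or one-way class.*

*(b) Some payoff-based rule learns strongly in every game of the class that has a unique equilibrium.*

*(c) Some fully informed rule learns weakly in every such game.*

### 5.2 Convergence

**Theorem 3** *Let the players follow the rule of Section 4.*

*(a) If the game belongs to a potential class and the rule uses its weights, then $R(x(n))\to0$ almost surely.*

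*(b) Suppose that the game has a unique equilibrium $x^*$, and that it belongs to a supermodular class or to a two-player one-way class. Then, for any positive weights, $\|x(n)-x^*\|\to0$ almost surely.*

The reason for (a) is that a potential reduces the problem to maximising one expectation. Players cannot verify that no complicated deviation is profitable, but none can be very profitable if the potential is near its supremum. Part (b) adapts the iterated dominance argument of Milgrom and Roberts (1990).

### 5.3 Impossibility

A *statistic* is a bounded measurable function $S(t,a)$ of types and actions. Let $S_P(x)$ be its expectation when $x$ is played in the game $P$. Let $I_P$ be the smallest closed interval containing every limit of $S_P(x^k)$ along sequences with $R(x^k)\to0$. In particular $I_P$ contains the value of the statistic in every equilibrium.

An *estimator* is a sequence $\hat S_n$ of measurable functions of the first $n$ states and an independent random seed. It is *consistent* at $P$ if its distance from $I_P$ tends to zero in probability. The estimator is free to choose which equilibrium to describe and to change its mind.

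**Theorem 4** *(a) Suppose that $\mathcal Y$ is not a potential class. Then there are a statistic $S$ and a family $\mathcal P$ of games in the class such that no estimator is consistent at every $P\in\mathcal P$. All games in $\mathcal P$ have an equilibrium and draw their tables from one finite set.*

*(b) Suppose in addition that $m=2$ and that $\mathcal Y$ is neither supermodular nor one-way. Then $S$ and $\mathcal P$ can be chosen so that each game has a unique equilibrium and each $I_P$ is a single point.*

The running average of $S$ under a learning rule is an estimator. The failure therefore appears in the observed frequencies of play. The statistic used records how often two players' actions agree when they receive certain signals.

The proof turns any failure of (2) into a way of making arbitrarily small incentives govern behaviour. It does so by purification, by breaking indifference, or by contagion of the kind found in Rubinstein (1989) and Carlsson and van Damme (1993). It then conceals from the data whether the signal which carries these incentives is private.

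The last step uses a random construction in the tradition of Devroye (1982) and Devroye and Györfi (1990). Diagonal arguments against all algorithms for infinite-dimensional linear problems can be found in Ben-Artzi et al. (2015).

The games in $\mathcal P$ have a public signal with a continuum of values, so types have no joint density. There is thus no conflict with the theorems of Beggs (2005).

## 6. Extensions

### 6.1 More than two actions

Let each player have a finite set of at least two actions. Strategies now map types to mixed actions, and the subsidies in Assumption 3 are arbitrary functions $c_i(a_i)$. Call a class *closed under relabelling* if permuting any player's actions in one of its tables gives another of its tables.

**Theorem 5** *With finite action sets, Theorem 1 holds for every class that is closed under subsidies and relabelling.*

### 6.2 A fixed tolerance

The negative results concern regret which tends to zero. If players accept a fixed loss, a search in the spirit of Foster and Young (2006) succeeds.

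**Proposition 1** *For each $\varepsilon>0$ there is a fully informed rule such that, in every game with $\inf_xR(x)<\varepsilon$, almost surely $R(x(n))\le\varepsilon$ for all large $n$.*

One might expect to obtain convergence by lowering $\varepsilon$ slowly. Theorem 1 shows that, outside potential classes, no way of doing so works under every prior, even if the speed is chosen in the light of the data.

## 7. Conclusion

Among binary-action classes closed under subsidies, a common weighted potential is necessary and sufficient for equilibrium to be learnable under an arbitrary unknown prior. In other classes a guarantee of convergence must rest on further knowledge, such as a restriction on signals or, in supermodular games, uniqueness of equilibrium.

Two classification problems remain open. One is to extend Theorem 2 to more than two players. The other is to treat larger action sets without closure under relabelling.

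## Appendix

### Proof of Theorem 3

**Step 1: The trial strategies**

Take $d\ge M\max_iw_i$ and condition on the history before epoch $d$. Define the *ideal process* to be the sequence of trial profiles generated when exact payoffs replace the estimates.

Given the history at the start of a revision, each block average has mean absolute error at most $M/\sqrt{\ell_d}$. The absolute values of the coefficients in (3) sum to at most $(2d)^m$. Changing each exponent in a logit choice by at most $\eta$ changes the choice distribution by at most $\eta$ in total variation. The law of each revision is therefore within $\mu_d\,d\,|\Sigma_d|(2d)^m/\sqrt{\ell_d}$ of the ideal law. There are $mk_d$ revisions, so by (4) the law of the whole sequence is within $2^{-d}$ of that of the ideal process.

Call a revision *good* if the strategy chosen maximises $w_iU_i(\cdot,\sigma_{-i})$ over $\Sigma_{i,d}$ to within $1/d$. An ideal revision fails to be good with probability at most $|\Sigma_d|e^{-\mu_d/d}$. By (4) and the Borel–Cantelli lemma, almost surely

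$$\text{the last } md \text{ revisions of epoch } d \text{ are good for all large } d.\tag{5}$$

Every profile played in epoch $d$ is within $2m/d$ in norm of the incumbent profile. By (1) it suffices to prove the theorem for $\sigma^d$, the final trial profile of epoch $d$.

**Step 2: Potential classes**

Normalise $V_y(-1,\dots,-1)=0$. By (2), $V_y(a)$ is then a fixed linear function of $y$, so it is bounded and measurable. Let $V(x)$ be its expectation under $x$, and let $V^*=\sup_xV(x)$. From (2),

$$R(x)\le (V^*-V(x))\sum_iw_i^{-1}.\tag{6}$$

Replacing each player's strategy in turn by a pure best response does not lower $V$. Every pure profile is a limit in norm of profiles in $\bigcup_d\Sigma_d$, and $V$ is continuous in norm. Hence $\max_{\Sigma_d}V\uparrow V^*$.

Each ideal revision preserves the distribution $\pi_d(\sigma)\propto e^{\mu_dV(\sigma)}$ on $\Sigma_d$. One ideal sweep leads from any profile to any other with probability at least $e^{-2md\mu_d}/|\Sigma_d|$. By Doeblin's coupling and (4), the law of the final ideal profile is within $2^{-d}$ of $\pi_d$. Also

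$$\pi_d\Big(V<\max_{\Sigma_d}V-1/d\Big)\le|\Sigma_d|e^{-\mu_d/d}\le2^{-d}.$$

Thus $V(\sigma^d)\ge\max_{\Sigma_d}V-1/d$ except with probability $3\cdot2^{-d}$. By Borel–Cantelli, $V(\sigma^d)\to V^*$ almost surely, and (6) gives (a).

**Step 3: Supermodular and one-way classes**

Fix a sample path on which (5) holds. Expectations in this step are over a fresh state. Let $D_i(x)$ be the conditional expectation of $\Delta_i$ given $t_i$ when the others play $x_{-i}$. Then $E|D_i(x)-D_i(x')|\le M\|x-x'\|$.

**Lemma 1** *For all large $d$, let $\tau^d\in\Sigma_{i,d}$ be a good revision against $x^d$. Let $g(t_i)$ be bounded and measurable. If $E(D_i(x^d)-g)^+\to0$, then $P(\tau^d=1,\ g<0)\to0$. If $E(g-D_i(x^d))^+\to0$, then $P(\tau^d=-1,\ g>0)\to0$.*

*Proof.* Let $F=\{g<0\}$. Choose unions $F_d$ of dyadic intervals of length $2^{-d}$ such that $P(t_i\in F\triangle F_d)\to0$. Switching $\tau^d$ to $-1$ on $F_d$ gains $-2E[\mathbf 1(\tau^d=1)\mathbf 1_{F_d}D_i(x^d)]$, and this gain is at most $1/(dw_i)$. Therefore

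$$E[\mathbf 1(\tau^d=1)\mathbf 1_F|g|]\le\frac1{2dw_i}+M\,P(t_i\in F\triangle F_d)+E(D_i(x^d)-g)^+\to0 .$$

Since $|g|>0$ on $F$, the first claim follows. The second is symmetric. ∎

Let $\sigma^{d,r}$ be the trial profile when $r$ revisions of epoch $d$ remain. For fixed $r$ and large $d$, $\sigma_i^{d,r}$ is a good revision against $\sigma^{d,r'}$, where $r'\in\{r+1,\dots,r+m\}$ depends only on $r$ and $i$.

Suppose that the class is supermodular, and label actions so that each $D_i$ is increasing. Put $\bar x^0\equiv1$. Let $\bar x_i^{k+1}$ equal $1$ where $D_i(\bar x^k)\ge0$ and $-1$ elsewhere. These profiles decrease to a limit $\bar x$.

Where $\bar x_i=1$, we have $D_i(\bar x)=\lim_kD_i(\bar x^k)\ge0$. Where $\bar x_i=-1$, we have $D_i(\bar x)\le D_i(\bar x^k)<0$ for some $k$. So $\bar x$ is an equilibrium and equals $x^*$.

We claim that $E(\sigma_i^{d,r}-\bar x_i^k)^+\to0$ as $d\to\infty$, for all $i$, $r$ and $k$. This is trivial for $k=0$. If it holds for $k$, then monotonicity and continuity of $D_i$ give

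$$E\big(D_i(\sigma^{d,r'})-D_i(\bar x^k)\big)^+\le M\,\|\sigma^{d,r'}\vee\bar x^k-\bar x^k\|\to0 .$$

Lemma 1 then gives the claim for $k+1$.

Taking $r=0$ and letting $k\to\infty$ yields $E(\sigma_i^d-x_i^*)^+\to0$. The same argument from below gives $\|\sigma^d-x^*\|\to0$.

Suppose finally that $m=2$ and that $D_j$ does not depend on $x_i$. Uniqueness implies that $D_j\ne0$ and $D_i(x^*)\ne0$ almost surely, since otherwise breaking ties differently would give a second equilibrium. Lemma 1 with $g=D_j$ shows that $E|\sigma_j^{d,r}-x_j^*|\to0$ for every $r$. Lemma 1 with $g=D_i(x^*)$ then shows that $E|\sigma_i^d-x_i^*|\to0$. ∎

### Proof of Theorem 4

The proof first lists the ways in which a potential can fail to exist. It then builds a family of games for each, and finally shows that no estimator can handle the whole family.

**Step 1: Three obstructions**

A *link* from $i$ to $j\neq i$ consists of a table in $\mathcal Y$ and an action for each of the other players. With those actions fixed,

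$$\Delta_i=\alpha a_j+\text{constant},\qquad \Delta_j=\beta a_i+\text{constant}.$$

Call $(\alpha,\beta)$ the coefficients of the link. Read backwards, it is a link from $j$ to $i$ with coefficients $(\beta,\alpha)$.

A finite game has an exact potential if and only if the deviators' payoff changes sum to zero around every four-step cycle of unilateral moves by two players (Monderer and Shapley (1996), Corollary 2.9). Applied to the payoffs $w_iy_i$, this says that (2) holds throughout $\mathcal Y$ if and only if

$$w_i\alpha=w_j\beta\quad\text{for every link from } i \text{ to } j.\tag{7}$$

**Lemma 2** *If $\mathcal Y$ is not a potential class, then at least one of the following holds.*

*(A) Some link has $\alpha\beta<0$.*

*(B) Some link has $\alpha\ne0$ and $\beta=0$.*

*(C) There are players $i_0,\dots,i_L=i_0$ and links from $i_l$ to $i_{l+1}$ with $\alpha_l\beta_l>0$ for each $l$ and $\prod_{l<L}\alpha_l/\beta_l>1$.*

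*Under the hypotheses of Theorem 4(b), some convex combination $(\alpha,\beta)$ of the coefficients of at most two links from 1 to 2 has $\alpha\beta<0$.*

*Proof.* If (A) and (B) fail, every link with $(\alpha,\beta)\neq(0,0)$ has $\alpha\beta>0$. If (C) also fails, the product of the ratios $\alpha/\beta$ around any closed chain of such links is at most 1. Reversing the chain shows that it equals 1. Set $w_i=1$ for one player in each component connected by these links, and extend by $w_j=w_i\alpha/\beta$. This is well defined and satisfies (7), a contradiction.

For the last claim, suppose that no link has $\alpha\beta<0$. All coefficient pairs then lie in $\mathbb R_+^2\cup\mathbb R_-^2$. As the class is not supermodular, each of these two quadrants contains a non-zero pair.

If every such pair from one quadrant were proportional to every such pair from the other, all coefficients would lie on an axis or on a line of positive slope through the origin. The class would then be one-way or potential. So there are two linearly independent pairs, one in each quadrant. The segment joining them misses the origin, and must therefore leave the union of the quadrants. ∎

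**Step 2: The games**

A *network* has a countable set of *roles*. Each role belongs to one player and is either *informed* or *blind*. Some pairs of roles belonging to different players are joined by an edge $e$, which carries a weight $p_e>0$ and a link between those players. There are also real numbers $q_{\rho r}$ for each role $\rho$ and each $r\ge1$.

In the networks used below, each role has finitely many neighbours, only finitely many different links appear, and

$$Z=\sum_ep_e+\sum_{\rho,r}|q_{\rho r}|<\infty .$$

Nature draws $v=(v_1,v_2,\dots)$, whose coordinates are independent and uniform on $[0,1]$. She also draws *labels* $(z_r,\chi_r)\in\{-1,1\}\times\{0,1\}$ for $r\ge1$, in a way described below. Independently of all these she selects one of the following events.

* With probability $p_e/Z$, the two roles on the edge $e$ are active. Players without an active role are *bystanders* and are prescribed the actions specified by the link. The link's table is subsidised so that, when the bystanders comply, $\Delta_i=\alpha a_j$ and $\Delta_j=\beta a_i$.
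* With probability $|q_{\rho r}|/Z$, only $\rho$ is active. All other players are bystanders and are prescribed action 1. A fixed table is subsidised so that, when they comply, the active player has $\Delta_i=\operatorname{sgn}(q_{\rho r})\chi_rz_r$.

In both cases the bystanders' subsidies make compliance better by at least 1, whatever others do. Assumption 3 permits all these subsidies, and only finitely many tables arise.

For part (b), the table on each edge is drawn independently from the two in Lemma 2, with the probabilities given there. In that case $(\alpha,\beta)$ denotes the averaged coefficients, and everything below applies unchanged.

Every player observes $v$. A bystander observes that he is one, together with his prescribed action. An active player observes his role, and if it is informed he also observes $z=(z_r)_{r\ge1}$. He is not told which event was selected. These observations are the types, and they are coded in the same way in all the games.

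It remains to describe the labels. Fix numbers $\delta_r\in(0,1]$. Let $\nu_r$ be the law under which $z_r$ is a fair sign and, independently, $\chi_r=1$ with probability $\delta_r$. A *code* $\Phi_r$ is a function from $[0,1]$ to the support of $\nu_r$ which is constant on each of $N_r$ equal intervals, for some integer $N_r$.

Given codes $\Phi=(\Phi_r)_{r\geq 1}$ and $s\in\{1,2,\dots,\infty\}$, define the game $P_s^\Phi$ as follows:

* for $r<s$, the label $(z_r,\chi_r)$ equals $\Phi_r(v_r)$;
* for $r\ge s$, the labels have laws $\nu_r$ and are independent of each other and of $v$.

The family $\mathcal P$ consists of all these games. In $P_\infty^\Phi$ the vector $z$ is a function of $v$, so blind roles know as much as informed ones.

The probability that some bystander disobeys is at most $R(x)$. By (1), making bystanders comply along a sequence with $R\to0$ preserves that property and the limit of any statistic. We therefore consider only profiles in which they comply. All equilibria are of this kind.

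Let $x_\rho$ be the mean action in role $\rho$. It is a function of $(v,z)$ if $\rho$ is informed and of $v$ if $\rho$ is blind. For an edge $e=\{\rho,\rho'\}$, let $B_{\rho\rho'}$ be $p_e$ times the coefficient in the incentive of $\rho$'s player. Put

$$G_\rho(x)=\sum_{\rho'}B_{\rho\rho'}x_{\rho'}+\sum_{r<s}q_{\rho r}\chi_rz_r+\sum_{r\ge s}q_{\rho r}\delta_rz_r .\tag{8}$$

A player's payoff is $Z^{-1}$ times the sum of $E[x_\rho G_\rho]$ over his roles, plus terms he cannot affect through these roles. His own roles are never neighbours. Hence

$$Z\,R(x)=\sum_\rho R_\rho(x),\qquad R_\rho(x)=\sup_{x_\rho'}E[(x_\rho'-x_\rho)G_\rho(x)]\ge0,\tag{9}$$

where $x_\rho'$ may use only the information of role $\rho$.

The type profile reveals whether an edge $e=\{\rho,\rho'\}$ was selected. So $E[x_\rho x_{\rho'}]$ is the expectation of a statistic, namely $Z/p_e$ times the product of the two active players' actions on that event, and zero otherwise.

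**Lemma 3** *In each case of Lemma 2 one can choose the network, the $\delta_r$ and a statistic $S$ with the following properties.*

*(i) Every $P_s^\Phi$ has an equilibrium.*

*(ii) $I_P\subset(-\infty,0]$ for $P=P_\infty^\Phi$.*

*(iii) For $s<\infty$, $I_P\subset[\kappa_s(\Phi),\infty)$ for $P=P_s^\Phi$. Here $\kappa_s$ depends only on $\Phi_1,\dots,\Phi_{s-1}$. If the values of each $\Phi_r$ on its intervals are independent draws from $\nu_r$, then $\kappa_s$ has mean at least $1/2$, whatever the $N_r$.*

*In case (A), including its averaged form, each equilibrium is unique and each $I_P$ is a point.*

Steps 3 and 4 prove this lemma.

**Step 3: Case (A)**

Let the link run from $i$ to $j$. There are four informed roles: $1$ and $2$ belong to $i$, and $3$ and $4$ belong to $j$. Each informed role $\rho$ has a blind partner $\bar\rho$, which belongs to the other player. The edges are $\{1,3\}$, $\{1,4\}$, $\{2,3\}$, $\{2,4\}$ and the four edges $\{\rho,\bar\rho\}$. All have weight 1 and carry the given link.

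Let $\gamma_\rho=\alpha$ for $i$'s roles and $\gamma_\rho=\beta$ for $j$'s. Put $\theta_1=\theta_3=1$ and $\theta_2=\theta_4=-1$. Take $\delta_r=1$. Take $q_{\rho r}=\theta_\rho|\gamma_\rho|2^{-r-1}$ for informed roles and $q_{\rho r}=0$ for blind ones. Choose $S$ so that $S_P(x)=E[x_1x_3]$.

Write

$$h_0=\sum_{r<s}2^{-r-1}z_r,\qquad h_1=\sum_{r\ge s}2^{-r-1}z_r .$$

Then $h_0$ is a function of $v$ and $|h_0|\le1/2$. If $s<\infty$, then $h_1$ is independent of $v$, is uniform on $[-2^{-s},2^{-s}]$, and almost surely has the sign of $z_s$. If $s=\infty$, then $h_1=0$, and we set $z_\infty=0$.

For $\rho=1,\dots,4$ define

$$x_\rho^*=\theta_\rho z_s,\qquad x_{\bar\rho}^*=-\theta_\rho\operatorname{sgn}(\gamma_\rho)h_0 .$$

Since $x_1^*+x_2^*=x_3^*+x_4^*=0$, equation (8) gives

$$G_\rho(x^*)=\theta_\rho|\gamma_\rho|h_1,\qquad G_{\bar\rho}(x^*)=\gamma_{\bar\rho}\theta_\rho z_s .\tag{10}$$

The first expression has the sign of $x_\rho^*$, and the second has mean zero given $v$. So $x^*$ is an equilibrium.

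For any profile $x$ let $u=x-x^*$. The two ends of each edge have values of $\gamma$ of opposite sign. Summing over all eight roles therefore gives

$$\sum_\rho|\gamma_\rho|^{-1}u_\rho\,[\,G_\rho(x)-G_\rho(x^*)\,]=0 .$$

For a blind role $u_{\bar\rho}$ is a function of $v$. Taking expectations and using (10),

$$\sum_\rho|\gamma_\rho|^{-1}E[-u_\rho G_\rho(x)]=\sum_{\rho=1}^4E\big[\,|h_1|\,|u_\rho|\,\big].\tag{11}$$

Let $C=Z/\min(|\alpha|,|\beta|)$. By (9), $\sum_\rho|\gamma_\rho|^{-1}R_\rho(x)\le C\,R(x)$.

Suppose that $s<\infty$. The left side of (11) is at most $C\,R(x)$. Since $h_1\ne0$ almost surely and $u$ is bounded, $R\to0$ implies $E|u_\rho|\to0$ for the informed roles. Hence $I_P=\{1\}$, and we may take $\kappa_s=1$.

In an equilibrium, then, $u_\rho=0$ for the informed roles. So $G_\rho(x)=\gamma_\rho u_{\bar\rho}+\theta_\rho|\gamma_\rho|h_1$, and this must almost surely be zero or have the sign of $\theta_\rho h_1$. But $h_1$ is independent of $u_{\bar\rho}$ and is uniform on an interval around zero. Therefore $u_{\bar\rho}=0$, and equilibrium is unique.

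Suppose that $s=\infty$. All roles now have the same information, and $|x_\rho^*|\le1/2$ for all eight. Hence

$$R_\rho(x)=E\big[\,|G_\rho(x)|-x_\rho G_\rho(x)\,\big]\ge E[-u_\rho G_\rho(x)]+\tfrac12E|G_\rho(x)| .$$

The right side of (11) is zero, so $\sum_\rho|\gamma_\rho|^{-1}E|G_\rho(x)|\le2C\,R(x)$.

As $G_{\bar\rho}(x)=\gamma_{\bar\rho}x_\rho$, it follows that $R\to0$ implies $E|x_\rho|\to0$ for the informed roles. Thus $I_P=\{0\}$. In an equilibrium every $G$ vanishes. The equations for the blind roles give $x_\rho=0$, and those for the informed roles then give $x_{\bar\rho}=x_{\bar\rho}^*$. Equilibrium is again unique.

**Step 4: Cases (B) and (C)**

In both cases the network is a path with roles $0,1,2,\dots$. Role 0 is blind and the others are informed. On every edge $\alpha\beta\ge0$. By working along the path and reversing the names of the two actions within a role where necessary, we may assume that all coefficients are non-negative. The $q_{\rho r}$ and $S$ are specified after this renaming. Take

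$$\delta_r=\frac1{6r(r+1)},\qquad S_P(x)=E[x_1x_2]-E[x_0x_1].$$

In case (B) there are just three roles. Roles 0 and 2 belong to $i$ and role 1 belongs to $j$. Both edges have weight $1/\alpha$. Put $q_{1r}=3^{-r}/\delta_r$ and let all other $q$ be zero. Then $G_0=G_2=x_1$, while $G_1$ consists only of the last two sums in (8).

In case (C) the path is infinite and runs repeatedly round the given chain. Role $l$ belongs to $i_l$, and the edge $\{l,l+1\}$ carries the link with coefficients $(\alpha_l,\beta_l)$, with indices read modulo $L$. Choose $\lambda>1$ such that $\lambda^L<\prod_{l<L}\alpha_l/\beta_l$. Give that edge the weight $p_l$, where

$$p_0=1,\qquad p_l\alpha_l=\lambda\,p_{l-1}\beta_{l-1}.$$

Then $p_l$ and $A_l=p_l\alpha_l$ decay geometrically. Put $q_{r+1,r}=2A_{r+1}/\delta_r$ for $r\ge1$, and let all other $q$ be zero. Thus $Z<\infty$ and $G_0=A_0x_1$. For $l\ge1$ the first sum in (8) is

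$$A_l\,(x_{l+1}+\lambda^{-1}x_{l-1}).$$

*Property (i).* All the $B_{\rho\rho'}$ are non-negative. Start from $x\equiv1$ and repeatedly give every role its largest best response. The profiles decrease. Each role has finitely many neighbours, so the limit is an equilibrium by the argument in Step 3 of the proof of Theorem 3.

*Property (ii).* In $P_\infty^\Phi$, role 0 can deviate to the strategy $x_2$. In both cases $G_0$ is a fixed positive multiple of $x_1$, so the gain is the same multiple of $E[(x_2-x_0)x_1]=S_P(x)$. By (9), $R\to0$ implies $\limsup S_P\le0$.

*Property (iii).* Let $s<\infty$ and take a sequence of profiles with $R\to0$. Let $F$ be the event that $\chi_r=0$ for all $r<s$. It is determined by $v$. Say that role $l$ *locks* if $E[\mathbf 1_F|x_l-z_s|]\to0$.

Suppose that an informed role $l$ satisfies

$$z_sG_l\ge c-c'\,|x_k-z_s|\quad\text{on } F\tag{12}$$

for some role $k$ and constants $c>0$, $c'\ge0$. Deviating to $z_s$ on $F$ gains

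$$E\big[\mathbf 1_F|x_l-z_s|\,z_sG_l\big]\ge c\,E\big[\mathbf 1_F|x_l-z_s|\big]-2c'E\big[\mathbf 1_F|x_k-z_s|\big].$$

By (9), role $l$ therefore locks if $c'=0$ or if role $k$ locks.

In case (B), on $F$ we have

$$z_sG_1=z_s\sum_{r\ge s}3^{-r}z_r\ge\tfrac12\,3^{-s},\qquad z_sG_2=1-|x_1-z_s| .$$

So roles 1 and 2 lock.

In case (C), on $F$ the last two sums in (8) vanish for roles $1,\dots,s$ and equal $2A_{s+1}z_s$ for role $s+1$. Hence

$$z_sG_{s+1}\ge A_{s+1}(1-\lambda^{-1}),\qquad z_sG_l\ge A_l\big(1-\lambda^{-1}-|x_{l+1}-z_s|\big)\quad(1\le l\le s).$$

These inequalities have the form (12), so roles $s+1,s,\dots,1$ lock in turn. In particular roles 1 and 2 lock.

In both cases, therefore, $E[\mathbf 1_Fx_1x_2]\to P_s^\Phi(F)$. Also $E[\mathbf 1_Fx_0x_1]\to0$, because $\mathbf 1_Fx_0$ is a function of $v$ and $z_s$ is a fair sign independent of $v$. Off $F$ we have $x_1x_2-x_0x_1\ge-2$. So we may take

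$$\kappa_s(\Phi)=1-3P_s^\Phi(F^c).$$

With random codes the mean of $P_s^\Phi(F^c)$ is at most $\sum_r\delta_r=1/6$. This completes the proof of Lemma 3.

**Step 5: No estimator is consistent**

Suppose that $\hat S_n$ is consistent at every game in $\mathcal P$. Let $K\ge1$ bound $|S|$. Truncating $\hat S_n$ to $[-K,K]$ preserves consistency, so assume this has been done.

We choose integers $n_1,N_1,n_2,N_2,\dots$ in that order. Once $N_r$ is chosen, the values of $\Phi_r$ on its $N_r$ intervals are drawn from $\nu_r$, independently of each other and of the other codes. Let $Q_s$ be the law of the data when the codes are drawn once in this way and states are then sampled independently from $P_s^\Phi$.

For finite $s$, the law $Q_s$ depends only on $N_1,\dots,N_{s-1}$, and it is a finite mixture over codes. Consistency and Lemma 3(iii) give $\liminf_nE_{Q_s}\hat S_n\ge1/2$. We can therefore choose $n_s>n_{s-1}$, with $n_0=0$, and then $N_s$, so that

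$$E_{Q_s}\hat S_{n_s}\ge\tfrac13,\qquad N_s\ge12K\,2^s\,n_s^2 .\tag{13}$$

This determines all the $N_r$, and hence $Q_\infty$.

Now compare the first $n_s$ observations under $Q_s$ and $Q_\infty$. The draws of $v$ have the same law under both. Say that there is a *collision* if, for some $r\ge s$, two of the $n_s$ values of $v_r$ lie in the same one of the $N_r$ intervals. By (13), the probability of a collision is at most

$$\sum_{r\ge s}\frac{n_s^2}{2N_r}\le\frac1{24K}.$$

Condition on $\Phi_1,\dots,\Phi_{s-1}$ and on draws of $v$ with no collision. Under $Q_\infty$ the labels at levels $r\ge s$ are then distinct entries of the random codes. They are therefore independent with laws $\nu_r$, exactly as under $Q_s$. The labels at lower levels agree, and the remaining draws have the same law under both.

The two laws of the first $n_s$ states are thus within $1/(24K)$ in total variation. It follows that

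$$E_{Q_\infty}\hat S_{n_s}\ge\tfrac13-\tfrac{2K}{24K}=\tfrac14\quad\text{for every } s.\tag{14}$$

On the other hand, for every $\Phi$, consistency and Lemma 3(ii) imply that the expectation of $\max(\hat S_n,0)$ under $P_\infty^\Phi$ tends to zero. Averaging over $\Phi$ by bounded convergence gives $\limsup_nE_{Q_\infty}\hat S_n\le0$, which contradicts (14).

Part (a) now follows from Lemmas 2 and 3. Part (b) follows from their final claims. ∎

### Proof of Theorems 1 and 2

In each theorem (a) implies (b) by Theorem 3 and (1). Also (b) implies (c), because regret is bounded.

Suppose that (a) fails, and take $S$ and $\mathcal P$ from the relevant part of Theorem 4. Given a fully informed rule, put

$$\hat S_n=\frac1n\sum_{k\le n}S(t(k),a(k)).$$

Play can be simulated from the states and a random seed, so this is an estimator.

Suppose that the rule learns weakly in $P$. By the definition of $I_P$, for each $\eta>0$ there is $\eta'>0$ such that $S_P(x)$ is within $\eta$ of $I_P$ whenever $R(x)<\eta'$. Since $S$ is bounded and $I_P$ is an interval, the distance of $n^{-1}\sum_{k\le n}S_P(x(k))$ from $I_P$ tends to zero in mean.

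The terms $S(t(k),a(k))-S_P(x(k))$ are bounded martingale differences, so their average tends to zero in probability. Hence $\hat S_n$ is consistent at $P$. By Theorem 4 this cannot hold for every $P\in\mathcal P$, so (c) fails. ∎

### Proof of Theorem 5

The rule of Section 4 and the proof of Theorem 3(a) apply to finite action sets, with distances between mixed actions measured in the $\ell^1$ norm.

For the converse, designate two actions for each player. Restricting the tables to these gives a binary class $\mathcal Y'$, which is closed under subsidies. By relabelling, every four-step cycle of two players in a table of $\mathcal Y$ appears in a table of $\mathcal Y'$. By the criterion of Monderer and Shapley, if $\mathcal Y$ is not a potential class then neither is $\mathcal Y'$.

Apply the construction of Theorem 4 to $\mathcal Y'$. Extend each of the finitely many tables used to a table in $\mathcal Y$. Tax the undesignated actions until each is worse by at least 1 than both designated ones, and set $S=0$ when an undesignated action is played.

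The old equilibria remain equilibria. Under any profile, undesignated actions are played with probability at most $R(x)$. They can therefore be removed along any sequence with $R\to0$, as the bystanders' errors were. The intervals $I_P$ are unchanged, and the preceding proof applies. ∎

### Proof of Proposition 1

List as $x^1,x^2,\dots$ all profiles of dyadic step functions with rational values. They are dense in norm for every $P$. Let $R^d(x)$ be the regret of $x$ when player $i$'s deviations are confined to $\Sigma_{i,d}$. Then $R^d(x)\uparrow R(x)$.

The numbers $R^d(x^k)$, $k\le d$, are determined by finitely many expectations of bounded functions of the state. Estimate these by sample means over the first $n_d$ states. By Chebyshev's inequality, $n_1<n_2<\cdots$ can be chosen independently of $P$ so that all $d$ regrets are estimated to within $1/d$ with probability at least $1-M^22^{-d}$. Almost surely this accuracy holds for all large $d$.

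At stages $n_d<n\le n_{d+1}$, play the first $x^k$ with $k\le d$ whose estimated regret is at most $\varepsilon$. Play $x^1$ if there is none, and at stages up to $n_1$.

By (1), some $x^{k_0}$ has regret below $\varepsilon$, and it passes the test for all large $d$. Each of the finitely many earlier profiles with regret above $\varepsilon$ fails the test for all large $d$. Eventually, therefore, only profiles with regret at most $\varepsilon$ are played. ∎
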